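\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SPS}{\Sigma\Pi\Sigma}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\cor}{\operatorname{cor}}
\title{Proper reconstruction of depth three arithmetic circuits\\
with constant top fan-in over small finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study black-box reconstruction of polynomials over $\F_q$ that are sums
of $k$ products of $d$ linear forms. An algorithm for this problem is
\emph{proper} if its output is again a sum of at most $k$ such products.
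For all fixed $q$ and $k$ we prove the following.
\begin{itemize}
\item $[$Few variables$]$: All non-degenerate circuits for a polynomial in
$r$ variables can be listed deterministically in time $d^{O(r^2)}$.
Exhaustive search is doubly exponential in $r$ for large $d$.
\item $[$Arbitrary rank$]$: For a polynomial in $n$ variables, a circuit
with the least possible top fan-in can be found deterministically in time
$n^{O(1)}d^{O(\log^2 d)}$. No assumption is made on the rank of the
circuit or on the distances between its gates.
\end{itemize}
For $k=2$, the low rank algorithm of Sinha \cite{Sin22} is randomized,
needs rank at least $5$, takes time $n^{O(1)}d^{O(\log^3 d)}$, and returns
up to $d^{rank(f)}$ gates. Over every fixed finite field we improve it in
all four respects, and extend it to every constant top fan-in. Published
algorithms for larger $k$ \cite{KS09,SS25,SSV25} return generalized
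circuits. Our running time is not polynomial in $\log q$, as Sinha's is,
but it remains quasi-polynomial for $q\le(\log d)^{O(1)}$.
\end{abstract}

\section{Introduction}

The reconstruction problem is the algebraic counterpart of exact learning
from membership queries.
\begin{quote}
\emph{A polynomial with a small circuit from a known class is available
only through its values. Find a small circuit that computes it.}
\end{quote}
We consider depth three circuits whose output gate adds $k=O(1)$ products
of linear forms. For $k=1$ the problem is one of factorization. Shpilka
\cite{Shp09} treated $k=2$ over small finite fields in quasi-polynomial
time. Sinha gave a polynomial time algorithm for $k=2$ in characteristic
zero when the rank exceeds a constant \cite{Sin16}, and then two
algorithms over finite fields \cite{Sin22}. For rank $\Omega(\log^3 d)$ he
recovers two gates in time $(nd\log q)^{O(1)}$. For rank between $5$ and
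$O(\log^3 d)$ he takes time $(nd^{\log^3 d}\log q)^{O(1)}$ and returns up
to $d^{rank(f)}$ gates.

For general constant $k$, Karnin and Shpilka \cite{KS09} gave a
deterministic quasi-polynomial algorithm over small finite fields. Saraf
and Shringi \cite{SS25} handled $k=3$ over $\R$ and $\mathbb{C}$. Saraf,
Shringi and Varadarajan \cite{SSV25} handled every constant $k$ over these
fields and over finite fields of large characteristic. These three
algorithms output \emph{generalized} circuits, in which each product may
be multiplied by an arbitrary polynomial in a few linear forms. Proper
algorithms are known for multilinear circuits and for sums of powers
\cite{BSV21,PSV24}.

The general algorithms lose properness at the same place. Gates that are
close to one another add up to a product of linear forms times a
polynomial of degree up to $d$ in polylogarithmically many linear forms.
That polynomial is interpolated, and the gates inside it are not
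recovered. Searching for them directly takes time exponential in $d$, even
over $\F_2$. They are also far from unique, which led Sinha to doubt that
proper reconstruction is feasible in low rank. He did conjecture that it
extends to constant $k$, at least in high rank. This leaves two questions.

{\bf (Q1)} Can circuits of low rank be reconstructed properly in
quasi-polynomial time?

{\bf (Q2)} Can this be done for every constant top fan-in, with no
condition on the circuit?

We answer both positively over every fixed finite field.

\subsection{Our Results}

\paragraph{Notation and Preliminaries:}
Throughout, $\F=\F_q$, and $\log$ has base $2$. A $\SPS(k,n,d,\F)$ circuit
is a tuple $(M_1,\dots,M_k)$ of non-zero products of $d$ linear forms in
$n$ variables over $\F$. It computes $M_1+\dots+M_k$. It is
\emph{non-degenerate} if no non-empty set of its gates sums to zero. As in
\cite{Sin22}, the black box may be queried in an extension field of
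polynomial size. Circuits whose gates multiply at most $d$ affine forms
correspond exactly to homogeneous circuits for $x_0^df({\bf x}/x_0)$, so
our results cover them too.

\begin{theorem}[Reconstruction in few variables]\label{thm:low}
There is a deterministic algorithm that, given $k,r,d$ and black-box
access to a non-zero homogeneous polynomial $f\in\F[y_1,\dots,y_r]$ of
degree $d$, lists all non-degenerate $\SPS(k,r,d,\F)$ circuits computing
$f$. It runs in time $(2d)^{(qk)^{O(k)}r^2}$.
\end{theorem}

Our main result is the following.

\begin{theorem}[Proper reconstruction in arbitrary rank]\label{thm:main}
There is a deterministic algorithm that, given $k,n,d$ and black-box
access to a polynomial $f$ computed by a $\SPS(k',n,d,\F)$ circuit for
some $k'\le k$, outputs a $\SPS(s,n,d,\F)$ circuit for $f$ with $s$ as
small as possible. It runs in time
\[
n^{O(1)}\cdot(2d)^{(qk)^{O(k)}\log^2(2d)}.
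\]
\end{theorem}

The constants implied in both statements are absolute. We make a few
remarks.
\begin{itemize}
\item For fixed $q$ and $k=2$, Theorem~\ref{thm:main} strengthens
Theorem~1 of \cite{Sin22}. The output has at most two gates, ranks $2,3,4$
are included, no randomness is used, and the exponent of $d$ is smaller by
a factor of $\log d$.
\item The power of $\log d$ in the exponent does not depend on $k$. The
time is quasi-polynomial whenever $(qk)^k\le(\log d)^{O(1)}$.
\item Over large fields our theorems do not subsume those of
\cite{Sin22}. For $k=2$ and rank $\Omega(\log^3 d)$, Theorem~2 of that
paper remains faster than ours.
\end{itemize}

The main ingredient is a statement about linear equations whose unknowns
are products of linear forms. Minimal solutions are defined in
Definition~\ref{def:solution}. The vector $e(M)$ of
Definition~\ref{def:mult} records the multiplicity of each linear form in
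$M$, so $e(M_i)-e(M_j)$ determines $M_i/M_j$ up to a scalar.

\begin{proposition}\label{prop:ratio}
Given $d$ and non-zero $a_1,\dots,a_m\in\F[y_1,\dots,y_r]$ of degree at
most $D$, with $m\ge2$, one can compute in deterministic time
$(2d+D)^{(qm)^{O(m)}r^2}$ a list $\mathcal{L}$ with the following
property. For every minimal solution of $a_1M_1+\dots+a_mM_m=0$ in
products of degree at most $d$, there are $i\ne j$ with
$e(M_i)-e(M_j)\in\mathcal{L}$.
\end{proposition}

The next proposition shows that the list in Theorem~\ref{thm:low} can have
size $d^{\Omega(\log d)}$ when $q$ is fixed and $r=\Theta(\log d)$. So
listing cannot be done in polynomial time.

\begin{proposition}\label{prop:many}
Let $r\ge3$ and $d=(q^r-1)/(q-1)$. Some polynomial has at least
$q^{\lfloor r^2/4\rfloor}$ non-degenerate $\SPS(2,r,d,\F)$ circuits.
\end{proposition}

\subsection{Ideas and analysis of main algorithms}

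\subsubsection{Theorem \ref{thm:low}: Key ideas for Algorithm \ref{alg:solve}}
We view $-f+M_1+\dots+M_k=0$ as an equation with known polynomial
coefficients. Proposition~\ref{prop:ratio} lets us guess the ratio of two
unknowns. Their terms then merge into one term with a known coefficient,
and we recurse on the shorter equation.

\subsubsection{Theorem \ref{thm:main}: Key ideas for Algorithm \ref{alg:main}}
We restrict $f$ to $O(k^3\log 2d)$ variables, list its circuits there, and
extend each of them in every coordinate direction. The extensions need not
be unique. However, the rank bound for identities shows that they agree on
the sum of each cluster of nearby gates. This is enough to glue them into
a correct circuit, which may differ from the hidden one.

\paragraph{Comparison with the algorithms in \cite{Shp09,KS09,Sin22}:}
Restricting and lifting come from \cite{Shp09}, and clustering by rank
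distance comes from \cite{KS09}. Those papers and \cite{Sin22} interpolate
the low rank part. We replace that step by Theorem~\ref{thm:low}, and
adapt the lifting so that it keeps the individual gates.

\subsubsection{Proposition \ref{prop:ratio}: Key ideas}
Call a linear form \emph{separating} if it does not divide all the terms
$a_iM_i$ to the same power. Reducing modulo such a form shortens the
equation, an observation familiar from identity testing \cite{KS07}. By
induction, each separating form gives access to a projection of some
vector $X=e(M_i)-e(M_j)$. One pair $(i,j)$ is served by a constant
fraction of the separating forms.

Suppose there are $N$ separating forms. Then $X$ differs from a known
vector in $O(N)$ coordinates. Also, all but an $O(1/N)$ fraction of its
Fourier coefficients are seen by many of the projections. The product of
these two bounds is constant, whatever $N$ is. The constant is too large
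for the uncertainty principle \cite{DS89} to give uniqueness. Nevertheless
we show that the error of any approximation to $X$ has constant
correlation with a member of an explicit set of $2^{O(r^2)}$ vectors. So
$O(\log d)$ guessed corrections reach $X$. The correction scheme borrows
from matching pursuit \cite{MZ93} and hard thresholding \cite{BD09}.

\section{Preliminaries}

\subsection{Notations and definitions}

We write $[n]=\{1,\dots,n\}$. For a finite dimensional $\F$-space $V$, let
$\F[V]$ be the polynomial ring whose space of linear forms is $V$. A
\emph{product} is a non-zero scalar times a possibly empty product of
non-zero linear forms. The space $\R^V$ has the standard inner product and
Euclidean norm. For non-zero vectors put
$\cor(w,\delta)=|\langle w,\delta\rangle|/(\|w\|\|\delta\|)$.

\begin{definition}[Solutions]\label{def:solution}
Let $a_1,\dots,a_m\in\F[V]$ be non-zero. A tuple of products with
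$\sum_i a_iM_i=0$ is a \emph{minimal solution} if no non-empty proper
subsum vanishes. It is \emph{primitive} if no linear form divides all the
$M_i$.
\end{definition}

\begin{definition}[Multiplicity vector]\label{def:mult}
For non-zero $a\in\F[V]$, define $e(a)\in\Z^V$ as follows. Its entry at
$v\ne0$ is the largest $t$ with $v^t\mid a$. Its entry at $0$ is chosen so
that all entries sum to zero.
\end{definition}

We have $e(ab)=e(a)+e(b)$. For a product $M$, the absolute values of the
entries of $e(M)$ sum to $2(q-1)\deg M$.

\begin{definition}[Reduction and projection]
Let $0\ne c\in V$. If $a=c^ta'$ with $c\nmid a'$, let $\ini_c a$ be the
image of $a'$ in $\F[V/\F c]$. Define $\pi_c:\R^V\to\R^{V/\F c}$ by
\[
(\pi_cY)(v+\F c)=\sum_{\lambda\in\F}Y(v+\lambda c).
\]
Its adjoint $\pi_c^*$ copies each entry to the $q$ elements of the coset.
\end{definition}

The map $\ini_c$ is multiplicative and never takes the value zero. For
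every product $M$,
\begin{equation}\label{eq:push}
e(\ini_cM)=\pi_c\,e(M).
\end{equation}
Indeed, for $v\notin\F c$, the forms $v+\lambda c$ represent, once each up
to scalars, the forms that reduce to non-zero multiples of $v$. The
entries at $0$ then agree because both vectors sum to zero.

\begin{definition}[Distance, cf.\ \cite{KS09}]
For products $M,N$, let $\Delta(M,N)$ be the dimension of the span of the
linear forms that occur in $M/N$ after cancellation.
\end{definition}

A linear substitution that annihilates neither $M$ nor $N$ cannot increase
$\Delta(M,N)$.

\subsection{Known results}

\begin{lemma}[Rank bound, \cite{SS13}]\label{lem:rank}
Over any field, let $N_1+\dots+N_m=0$, where the $N_i$ are products of a
common degree at most $d$. Suppose that they have no common linear factor
and that no non-empty proper subsum vanishes. Then their linear factors
span a space of dimension at most $3m^2\log(2d)$.
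\end{lemma}

Dividing by the greatest common divisor, we see that any two gates of a
minimal identity with $m$ gates of degree $d$ have distance at most
$3m^2\log(2d)$.

\begin{lemma}[Identity testing, \cite{SS12}]\label{lem:pit}
Given black-box access to a sum of at most $k$ products of $d$ linear
forms in $n$ variables over $\F$, one can decide deterministically whether
it is zero in time $(n(2d)^k\log q)^{O(1)}$.
\end{lemma}

\section{Reconstruction in Few Variables: Proof of Theorem \ref{thm:low}}

Polynomials in this section are stored as lists of coefficients. In $r$
variables and degree $D$, interpolation, arithmetic, linear substitution
and trial division by all linear forms take time $(q(D+1))^{O(r)}$.

\begin{algo}[Solving a linear equation in products]\label{alg:solve}
\ \\ \textbf{Input:} Non-zero $a_1,\dots,a_m\in\F[y_1,\dots,y_r]$ with
$m\ge2$, and an integer $d$.\\
\textbf{Output:} All primitive minimal solutions in products of degree at
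most $d$.
\begin{enumerate}
\item Compute the list $\mathcal{L}$ of Proposition~\ref{prop:ratio}.
\item For all $i\ne j$ and all coprime products $P,P'$ of degree at most
$d$ with $e(P)-e(P')\in\mathcal{L}$, do the following.
\begin{enumerate}
\item If $m=2$, record $M_i=P$ and $M_j=P'$.
\item If $m\ge3$ and $a=a_iP+a_jP'$ is non-zero, recurse on
$(a,(a_l)_{l\ne i,j})$. For each solution $(M,(M_l)_{l\ne i,j})$ returned,
record the tuple with $M_i=PM$, $M_j=P'M$ and the other entries unchanged.
\end{enumerate}
\item Return the recorded tuples that are primitive minimal solutions of
degree at most $d$.
\end{enumerate}
\end{algo}

\begin{lemma}
Algorithm~\ref{alg:solve} returns every primitive minimal solution of
degree at most $d$.
\end{lemma}
\begin{proof}
We use induction on $m$. Fix such a solution and take $i,j$ from
Proposition~\ref{prop:ratio}. Write $M_i=PM$ and $M_j=P'M$ with $P,P'$
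coprime. Step~2 tries this pair $P,P'$. If $m=2$, primitivity lets us take
$M=1$. If $m\ge3$, minimality gives $a\ne0$. Each proper subsum of the
merged equation is a proper subsum of the original one, and the unknowns
have the same greatest common divisor. So the merged solution is primitive
and minimal, and the recursive call finds it.
\end{proof}

\begin{lemma}
If all $a_i$ have degree at most $d$, Algorithm~\ref{alg:solve} takes time
$(2d)^{(qm)^{O(m)}r^2}$.
\end{lemma}
\begin{proof}
The recursion has depth less than $m$, so all coefficients have degree at
most $md$. The positive and negative entries of a vector in $\mathcal{L}$
determine $P$ and $P'$ up to scalars. A call therefore makes at most
$m^2q^2|\mathcal{L}|$ further calls. Raising the bound of
Proposition~\ref{prop:ratio} to the power $m$ gives the claim.
\end{proof}

To prove Theorem~\ref{thm:low}, interpolate $f$ and run
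Algorithm~\ref{alg:solve} on the $k+1$ coefficients $(-f,1,\dots,1)$. Let
$(M_1,\dots,M_k)$ be a non-degenerate circuit for $f$. Then
$(1,M_1,\dots,M_k)$ is primitive. It is also minimal, because a vanishing
proper subsum or its complement would be a vanishing sum of gates. We keep
the solutions whose first entry is $1$ and whose other entries have degree
$d$. \qed

\section{Reconstruction in Arbitrary Rank: Proof of Theorem \ref{thm:main}}

Put $B=\lceil12k^2\log(2d)\rceil$ and $r=3kB$. Join two gates of a circuit
if their distance is at most $B$, and call the connected components
\emph{clusters}. By Lemma~\ref{lem:rank}, any two gates of a minimal
identity with at most $2k$ gates of degree $d$ have distance at most $B$.

Let $V$ be the space of linear forms in ${\bf y}=(y_1,\dots,y_r)$. Let
$\mathbb{E}$ be the extension of $\F$ of degree $r+\lceil\log_qn\rceil$,
and fix a surjective $\F$-linear map $\tau:\mathbb{E}\to V$. Following the
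powering construction of \cite{AGHP92}, let $\mathcal{H}$ consist of the
substitutions
\[
\Phi:x_j\mapsto\tau(\eta\theta^{j-1}),\qquad \eta,\theta\in\mathbb{E}.
\]
For $i\in[n]$ and a new variable $z$, let $\Phi_i$ send $x_i$ to
$\Phi(x_i)+z$ and agree with $\Phi$ on the other variables. Setting $z=0$
turns $\Phi_i$ into $\Phi$.

\begin{algo}[Proper reconstruction]\label{alg:main}
\ \\ \textbf{Input:} Black-box access to $f$, and integers $k,n,d$.\\
\textbf{Output:} A circuit for $f$ with the least possible top fan-in.

If $f=0$ (Lemma~\ref{lem:pit}), return the empty circuit. Otherwise do the
following for $s=1,\dots,k$ in order, and for each $\Phi\in\mathcal{H}$
with $\Phi f\ne0$.
\begin{enumerate}
\item By Theorem~\ref{thm:low}, compute the lists
$\mathcal{C}_0,\mathcal{C}_1,\dots,\mathcal{C}_n$ of non-degenerate
circuits with $s$ gates for $\Phi f,\Phi_1f,\dots,\Phi_nf$.
\item For each $(N_1,\dots,N_s)\in\mathcal{C}_0$, do the following.
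\begin{enumerate}
\item For each cluster $J$, write a greatest common divisor of its gates
as a product of linear forms $\prod_t\bar\ell_{J,t}$. For $a\in J$ put
$\bar T_a=N_a/\prod_t\bar\ell_{J,t}$.
\item For each $i\in[n]$, search for $(N'_a)_a\in\mathcal{C}_i$, vectors
$\beta_{J,i}\in\F^r$ and scalars $\lambda_{J,t,i}$ such that
\begin{equation}\label{eq:ext}
N'_a=\prod_t(\bar\ell_{J,t}+\lambda_{J,t,i}z)\cdot
\bar T_a({\bf y}+z\beta_{J,i})\qquad\text{for all $J$ and $a\in J$}.
\end{equation}
Take any such choice. If some $i$ has none, go to the next circuit in
$\mathcal{C}_0$.
\item For all $J$ and $a\in J$, form the gate
\[
\widehat M_a=\prod_t\Big(\sum_i\lambda_{J,t,i}x_i\Big)\cdot
\bar T_a\Big(\sum_ix_i\beta_{J,i}\Big).
\]
If $f=\sum_a\widehat M_a$ (Lemma~\ref{lem:pit}), return the non-zero
$\widehat M_a$.
\end{enumerate}
\end{enumerate}
\end{algo}

For the analysis, fix a circuit $(M_1,\dots,M_s)$ for $f\ne0$ with $s$
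least. It is non-degenerate. For each of its clusters $J$, let $G_J$ be a
greatest common divisor of its gates, and put
\[
T_a=M_a/G_J\quad(a\in J),\qquad h_J=\sum_{a\in J}T_a,\qquad
f_J=G_Jh_J\ne0.
\]
Let $U_J$ be the span of the linear factors of the $T_a$ with $a\in J$.
Fix a spanning tree of $J$. Each of these factors has different
multiplicities at the two ends of some tree edge, so $\dim U_J\le kB$.

Call $\Phi$ \emph{good} if it is injective on each of the following spaces
of linear forms.
\begin{enumerate}
\item[(i)] The span of any one or two linear factors of
$\prod_aM_a\prod_Jf_J$.
\item[(ii)] Each $U_J$.
\item[(iii)] For each $a,b$ in different clusters, the span of a fixed
choice of $B+1$ independent forms occurring in $M_a/M_b$ after
cancellation.
\end{enumerate}

\begin{lemma}\label{lem:good}
Some $\Phi\in\mathcal{H}$ is good. For good $\Phi$, the circuit
$(\Phi M_a)_a$ has the same clusters as $(M_a)_a$, with greatest common
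divisors $\Phi G_J$. This circuit and all the circuits $(\Phi_iM_a)_a$ are
non-degenerate.
\end{lemma}
\begin{proof}
Choose $\eta,\theta$ uniformly, and let $\ell=\sum_jc_jx_j\ne0$. The sum
$\sum_jc_j\theta^{j-1}$ vanishes with probability at most
$n/|\mathbb{E}|\le q^{-r}$. When it does not vanish, $\Phi\ell$ is uniform
in $V$. Hence $\Pr[\Phi\ell=0]\le2q^{-r}$. There are at most
$6k^2d^2\le2^B$ spaces in (i)--(iii), each of dimension at most $kB$.
Their union has at most $q^{2kB}$ elements. So $\Phi$ fails to be good
with probability at most $2q^{-kB}<1$.

Let $\Phi$ be good. By (i), no factor of a gate vanishes and no two
distinct factors become proportional. So greatest common divisors are
preserved. No distance increases, and by (i) and (iii) distances between
different clusters stay above $B$. The clusters are therefore the same.

A minimal vanishing sum of the $\Phi M_a$ would lie in a single cluster
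$J$, by Lemma~\ref{lem:rank}. Dividing by $\Phi G_J$ and using (ii), the
corresponding sum of the $T_a$ would vanish. This contradicts
non-degeneracy. The claim for $\Phi_i$ follows by setting $z=0$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\Phi$ be good and $N_a=\Phi M_a$ for all $a$. Then the search in
Step~2(b) succeeds, and every choice it can make gives
$\sum_a\widehat M_a=f$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:good}, we may scale $G_J$ so that
$G_J=\prod_t\ell_{J,t}$ with $\Phi\ell_{J,t}=\bar\ell_{J,t}$. Then
$\bar T_a=\Phi T_a$. By (ii) there is $\beta^*_{J,i}\in\F^r$ such that,
for every $u\in U_J$, the value $(\Phi u)(\beta^*_{J,i})$ is the
coefficient of $x_i$ in $u$. Thus, for $a\in J$,
\begin{equation}\label{eq:true}
\Phi_iT_a=\bar T_a({\bf y}+z\beta^*_{J,i}),\qquad
T_a=\bar T_a\Big(\sum_ix_i\beta^*_{J,i}\Big).
\end{equation}
In particular, $(\Phi_iM_a)_a\in\mathcal{C}_i$ has the form
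\eqref{eq:ext}, and the search succeeds.

Now consider any choice satisfying \eqref{eq:ext}. Split the identity
$\sum_aN'_a-\sum_a\Phi_iM_a=0$ into minimal identities. Two gates in the
same one have distance at most $B$, and this remains true at $z=0$. There
both $N'_a$ and $\Phi_iM_a$ become $N_a$. So each minimal identity uses
indices from a single cluster, and for every $J$,
\[
\sum_{a\in J}N'_a=\Phi_if_J.
\]
With $\bar h_J=\Phi h_J$, this reads
\begin{equation}\label{eq:cluster}
\prod_t(\bar\ell_{J,t}+\lambda_{J,t,i}z)\cdot
\bar h_J({\bf y}+z\beta_{J,i})
=\Phi_iG_J\cdot\bar h_J({\bf y}+z\beta^*_{J,i}).
\end{equation}

Since $\Phi_i$ is injective on $U_J$, it preserves the factorization of
$h_J$. So every linear factor of $\Phi_if_J$ is proportional to
$\Phi_i\ell$ for a linear factor $\ell$ of $f_J$. Apply this to
$\bar\ell_{J,t}+\lambda_{J,t,i}z$ and set $z=0$. By (i), $\ell$ is
proportional to $\ell_{J,t}$. It follows that $\lambda_{J,t,i}$ is the
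coefficient of $x_i$ in $\ell_{J,t}$. Step~2(c) therefore recovers $G_J$
exactly.

We can now cancel $\Phi_iG_J$ in \eqref{eq:cluster}. This shows that
$\bar h_J$ is invariant, as a polynomial, under the translation
${\bf y}\mapsto{\bf y}+z(\beta_{J,i}-\beta^*_{J,i})$. Apply these
translations in turn for $i=1,\dots,n$, with $z=x_i$. Together with
\eqref{eq:true}, they give
\[
\bar h_J\Big(\sum_ix_i\beta_{J,i}\Big)
=\bar h_J\Big(\sum_ix_i\beta^*_{J,i}\Big)=h_J.
\]
Hence $\sum_{a\in J}\widehat M_a=f_J$ for every $J$.
\end{proof}

Every circuit that Algorithm~\ref{alg:main} returns has been verified. By
Lemmas~\ref{lem:good} and \ref{lem:glue}, it returns one when $s$ reaches
the least possible top fan-in. It remains to bound the time.

\begin{lemma}
Algorithm~\ref{alg:main} takes time
$n^{O(1)}(2d)^{(qk)^{O(k)}\log^2(2d)}$.
\end{lemma}
\begin{proof}
We have $|\mathbb{E}|\le nq^{r+1}$. So $\mathbb{E}$ and $\mathcal{H}$ can
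be constructed by exhaustive search in time $(nq^r)^{O(1)}$. Step~1 makes
$n+1$ calls to Theorem~\ref{thm:low}, each with at most
$r+1=O(k^3\log 2d)$ variables. Step~2(b) treats each $i$ separately. It
tries every member of $\mathcal{C}_i$ and at most $q^{kr}$ choices of the
vectors $\beta_{J,i}$, and it finds the scalars by trial division. The
test in Step~2(c) involves at most $2k$ gates. Multiplying these bounds
gives the claim.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Proposition \ref{prop:ratio}}

Throughout this section put
\[
K=4qm,\qquad \alpha=\frac1{16K^2},\qquad \gamma=\alpha^m.
\]

\subsection{Vectors with small projections}

Let $V\ne0$, and let $\psi$ be a non-trivial additive character of $\F$.
The characters of $V$ are $\chi_\xi(v)=\psi(v(\xi))$, where $\xi$ ranges
over the dual space $V^*$.

Take any sequence of $h=8q^3\dim V$ non-zero forms in $V$. Let
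$\mathcal{X}$ be the set of points $\xi$ at which at most $h/(2q)$ of them
vanish. We call the orthogonal projection $Q$ onto the span of
$\{\chi_\xi:\xi\in\mathcal{X}\}$ a \emph{filter}. Its entries are
\[
Q(u,v)=\frac1{|V|}\sum_{\xi\in\mathcal{X}}\chi_\xi(u-v).
\]
The set $\mathcal{X}$ is a union of sets $\F^*\xi$ with $\xi\ne0$, and
each of these contributes $q-1$ or $-1$ to the sum. So $Q$ is a symmetric
matrix with entries in $|V|^{-1}\Z$. All its diagonal entries equal
$\sigma=|\mathcal{X}|/|V|$, which we call its \emph{density}. Every column
of $Q$ has norm $\sqrt\sigma$. There are at most $|V|^h$ filters.

\begin{lemma}\label{lem:filter}
Let $\mathcal{D}\subset V$ be a non-empty set of pairwise non-proportional
non-zero forms. There is a filter $Q$ of density at most
$16q/|\mathcal{D}|$ such that, for all $\delta\in\R^V$,
\[
\|\delta-Q\delta\|\le2\max_{c\in\mathcal{D}}\|\pi_c\delta\|.
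\]
\end{lemma}
\begin{proof}
Let $\varphi(\xi)$ be the fraction of forms in $\mathcal{D}$ that vanish
at $\xi$. Sample $h$ forms independently and uniformly from $\mathcal{D}$.
By Hoeffding's inequality, the fraction of samples vanishing at a given
$\xi$ differs from $\varphi(\xi)$ by more than $1/(4q)$ with probability
at most $2\exp(-h/(8q^2))<1/|V|$. Fix a sample for which this happens at
no $\xi$, and take its filter. Then $\varphi\le3/(4q)$ on $\mathcal{X}$,
and $\varphi\ge1/(4q)$ outside $\mathcal{X}$.

For uniform $\xi$, the events $c(\xi)=0$ with $c\in\mathcal{D}$ are
pairwise independent and have probability $1/q$. So $\varphi$ has mean
$1/q$ and variance at most $1/(q|\mathcal{D}|)$. Chebyshev's inequality
gives the bound on the density.

Let $\hat\delta(\xi)$ be the coefficients of $\delta$ in the orthonormal
basis $\chi_\xi/\sqrt{|V|}$. The operator $\pi_c^*\pi_c/q$ averages over
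cosets of $\F c$. It fixes $\chi_\xi$ if $c(\xi)=0$, and annihilates it
otherwise. Thus
$\|\pi_c\delta\|^2=q\sum_{\xi:c(\xi)=0}|\hat\delta(\xi)|^2$. Averaging
over $c$ gives
\[
\max_{c\in\mathcal{D}}\|\pi_c\delta\|^2
\ge q\sum_\xi\varphi(\xi)|\hat\delta(\xi)|^2
\ge\frac14\sum_{\xi\notin\mathcal{X}}|\hat\delta(\xi)|^2
=\frac14\|\delta-Q\delta\|^2.\qedhere
\]
\end{proof}

\subsection{A small set of corrections}

\begin{definition}[Corrections]\label{def:corr}
Let $a,a'\in\F[V]$ be non-zero, let $Y\in\R^V$, and let $t\ge0$ be an
integer. Put $b=e(a')-e(a)$. The set $\mathcal{A}_t(a,a';Y)$ consists of
the non-zero vectors of the following kinds.
\begin{enumerate}
\item For each real $\theta\ge0$, the vector obtained from $Y-b$ by
setting to zero all entries of absolute value greater than $\theta$.
\item If $V\ne0$, the columns of all filters on $V$.
\item If $t\ge1$, the vectors $\pi_c^*w$, where $0\ne c\in V$ and
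$w\in\mathcal{A}_{t-1}(\ini_ca,\ini_ca';\pi_cY)$.
\end{enumerate}
\end{definition}

These sets increase with $t$. They are computable from $a,a',Y$ alone.
There are at most $|V|$ vectors of the first kind and at most $|V|^{h+1}$
of the second. So for $\dim V\le r$ and $t\le m$,
\begin{equation}\label{eq:size}
|\mathcal{A}_t(a,a';Y)|\le2^{O(mq^4r^2)}.
\end{equation}

\begin{lemma}\label{lem:cor}
Let $(M_1,\dots,M_l)$ be a minimal solution of $\sum_{i=1}^la_iM_i=0$ in
$\F[V]$, where $2\le l\le m$. There are $i\ne j$ such that
$X=e(M_i)-e(M_j)$ has the following property. For every $Y\in\R^V$ other
than $X$, some $w\in\mathcal{A}_{l-2}(a_i,a_j;Y)$ satisfies
\[
\cor(w,X-Y)\ge\alpha^{l-2}.
\]
\end{lemma}
\begin{proof}
We use induction on $l$, for all $V$ at once. Call $0\ne c\in V$
separating if its multiplicities in the terms $a_iM_i$ are not all equal.
Let $S$ consist of $0$ and the separating forms. For any pair $i\ne j$,
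with $b=e(a_j)-e(a_i)$,
\begin{equation}\label{eq:sparse}
X-b=e(a_iM_i)-e(a_jM_j)\quad\text{is supported on }S.
\end{equation}

Suppose first that no form is separating, as is always the case for
$l=2$. The entries of $X-b$ sum to zero, so $X=b$ for any pair. The vector
$w=Y-b$ is then a correction of the first kind, with correlation $1$.

\emph{Choice of the pair.} Suppose now that separating forms exist, so
that $l\ge3$. For a separating form $c$, let $I_c\subsetneq[l]$ index the
terms in which $c$ has the least multiplicity. Divide the equation by that
power of $c$ and reduce modulo $c$. This gives
\[
\sum_{i\in I_c}(\ini_ca_i)(\ini_cM_i)=0.
\]
All these terms are non-zero, so there is a minimal vanishing subsum with
between $2$ and $l-1$ terms. The induction hypothesis assigns an ordered
pair of indices to it.

Do this for one separating form from each proportionality class. Let
$(i,j)$ be the pair that occurs most often, and let $\mathcal{D}$ be the
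set of representatives for which it occurs. This choice does not depend on
$Y$. We have
\[
|S|\le(q-1)m^2|\mathcal{D}|+1\le qm^2|\mathcal{D}|.
\]
Let $Q$ be the filter that Lemma~\ref{lem:filter} gives for $\mathcal{D}$,
and let $\sigma$ be its density. Then
\begin{equation}\label{eq:uncertainty}
\sigma|S|\le16q^2m^2=K^2.
\end{equation}
Fix $Y\ne X$. Put $\rho=\|X-Y\|$ and $\delta=(X-Y)/\rho$.

\emph{Case 1: $\|\pi_c\delta\|\ge\alpha\sqrt q$ for some
$c\in\mathcal{D}$.} By \eqref{eq:push},
$\pi_cX=e(\ini_cM_i)-e(\ini_cM_j)$. By the choice of $\mathcal{D}$, some
$w'\in\mathcal{A}_{l-3}(\ini_ca_i,\ini_ca_j;\pi_cY)$ has
$\cor(w',\pi_c\delta)\ge\alpha^{l-3}$. The correction $w=\pi_c^*w'$ has
norm $\sqrt q\,\|w'\|$, and
$\langle w,\delta\rangle=\langle w',\pi_c\delta\rangle$. Therefore
$\cor(w,\delta)\ge\alpha^{l-2}$.

In the remaining cases we assume that Case~1 fails. Then
Lemma~\ref{lem:filter} gives
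\begin{equation}\label{eq:band}
\|\delta-Q\delta\|\le2\alpha\sqrt q\le\frac1{16K}.
\end{equation}

\emph{Case 2: the restriction of $\delta$ to $S$ has norm at least
$1/(8K)$.} By \eqref{eq:band}, the restriction of $Q\delta$ to $S$ has
norm at least $1/(16K)$. So $|(Q\delta)(v)|\ge1/(16K\sqrt{|S|})$ for some
$v\in S$. Let $w$ be column $v$ of $Q$. Then
$\langle w,\delta\rangle=(Q\delta)(v)$ and $\|w\|=\sqrt\sigma$. By
\eqref{eq:uncertainty},
\[
\cor(w,\delta)\ge\frac1{16K\sqrt{\sigma|S|}}\ge\alpha.
\]

\emph{Case 3: the restriction of $\delta$ to $S$ has norm less than
$1/(8K)$.} By the Cauchy--Schwarz inequality,
$|(Q\delta)(v)|\le\sqrt\sigma$ for all $v$. Let
$H=\{v:|\delta(v)|>2\sqrt\sigma\}$. On $H$ we have
$|\delta|\le2|\delta-Q\delta|$. So by \eqref{eq:band}, the restriction of
$\delta$ to $H$ has norm at most $1/(8K)$.

Let $w$ be the vector of the first kind with threshold
$\theta=2\rho\sqrt\sigma$, and put $u=w/\rho$. Outside $S$ we have
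$(Y-b)/\rho=-\delta$, by \eqref{eq:sparse}. So $u=-\delta$ outside
$S\cup H$, and $u=0$ on $H\setminus S$. On $S$, the norm of $u$ is at most
$2\sqrt{\sigma|S|}\le2K$. It follows that
\[
-\langle u,\delta\rangle\ge
\Big(1-\frac2{64K^2}\Big)-2K\cdot\frac1{8K}\ge\frac12,
\qquad \|u\|\le1+2K\le3K.
\]
Thus $w\ne0$ and $\cor(w,\delta)\ge1/(6K)\ge\alpha$.

Since $l\ge3$, we have $\alpha\ge\alpha^{l-2}$. The induction is complete.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:ratio}}

\begin{algo}[Listing candidates for one ratio]\label{alg:ratio}
\ \\ \textbf{Input:} Non-zero $a_1,\dots,a_m\in\F[V]$ with $\dim V=r$, and
an integer $d$.\\
\textbf{Output:} A list $\mathcal{L}\subset\Z^V$.

For each pair $i\ne j$, explore all branches of the following procedure.
\begin{enumerate}
\item Set $Y=0$. Let $R_0$ be the least power of two with $R_0\ge4qd$.
\item For $R=R_0,R_0/2,\dots,1/2$, repeat the following choice
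$12\gamma^{-2}$ times. Either leave $Y$ unchanged, or pick
$w\in\mathcal{A}_{m-2}(a_i,a_j;Y)$, scale it by a power of two so that
$1\le\|w\|<2$, and replace $Y$ by $Y\pm(\gamma R/8)w$.
\item Round each entry of $Y$ to a nearest integer, and add the result to
$\mathcal{L}$.
\end{enumerate}
\end{algo}

\begin{lemma}
The list $\mathcal{L}$ has the property stated in
Proposition~\ref{prop:ratio}.
\end{lemma}
\begin{proof}
Fix a minimal solution of degree at most $d$, and take $i,j,X$ from
Lemma~\ref{lem:cor}. Initially $\|X-Y\|\le4qd\le R_0$. Suppose that
$\|X-Y\|\le R$ at the start of the phase with parameter $R$. As long as
$\|X-Y\|>R/2$, Lemma~\ref{lem:cor} gives a scaled correction with
$|\langle w,X-Y\rangle|\ge\gamma R/2$. With the right sign, the step
reduces $\|X-Y\|^2$ by at least
\[
2\cdot\frac{\gamma R}8\cdot\frac{\gamma R}2
-4\Big(\frac{\gamma R}8\Big)^2=\frac{\gamma^2R^2}{16}.
\]
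So $12\gamma^{-2}$ steps suffice to reach $\|X-Y\|\le R/2$, after which we
leave $Y$ unchanged for the rest of the phase. This branch ends with
$\|X-Y\|\le1/4$, and rounding gives $X$.
\end{proof}

\begin{lemma}
If all $a_i$ have degree at most $D$, Algorithm~\ref{alg:ratio} takes time
$(2d+D)^{(qm)^{O(m)}r^2}$.
\end{lemma}
\begin{proof}
A branch has $T=O(\gamma^{-2}\log(qd))\le(qm)^{O(m)}\log(2d)$ steps. By
\eqref{eq:size}, the number of branches is at most
$2^{O(mq^4r^2T)}\le(2d)^{(qm)^{O(m)}r^2}$. The iterated reductions of
$a_i,a_j$ needed for one correction, and their multiplicity vectors, take
time $m(q(D+1))^{O(r)}$ to compute.

All vectors involved are rational, and $\|Y\|\le TR_0$ throughout. Each
step multiplies a common denominator of the entries of $Y$ by at most
$(q^r(d+D)T/\gamma)^{O(1)}$. So the cost of exact arithmetic is also
within the stated bound.
\end{proof}

These two lemmas prove Proposition~\ref{prop:ratio}.

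\section{Proof of Proposition \ref{prop:many}}

We use identities from additive polynomials, related to those of Kayal and
Saxena \cite{KS07}. Let $\dim V=r$, and let $f$ be the product of one
non-zero form from each proportionality class. Its degree is $d$.

Let $W\subset V$ be a subspace of dimension $\lfloor r/2\rfloor$. The
polynomial $P_W(Z)=\prod_{w\in W}(Z+w)$ is additive \cite{Ore33}. Choose
$u,v\in V$ independent modulo $W$. The factors of $P_W(u+v)$ are pairwise
non-proportional, so $G=f/P_W(u+v)$ is a product. Hence
\[
f=G\cdot P_W(u)+G\cdot P_W(v)
\]
is a non-degenerate circuit for $f$.

In lowest terms, the ratio of its gates has numerator $P_W(u)$. The linear
forms dividing this numerator are exactly the elements of
$(W+\F u)\setminus W$. They span $W+\F u$, and so they determine $W$.
Different subspaces $W$ therefore give different circuits. The number of
choices for $W$ is at least
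$q^{\lfloor r/2\rfloor\lceil r/2\rceil}=q^{\lfloor r^2/4\rfloor}$. \qed

\end{document}
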